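\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newcommand{\p}{\bm{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Stochastic realization theory for Generalized Linear Switched Systems with coloured inputs and feedback: decomposition, innovation form and exact conditions for uniqueness}
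\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-square stable, stationary Generalized Linear Switched Systems (GLSS) with admissible switching, for instance i.i.d.\ or Markov switching. Rouphael, Mejari, Petreczky and Belkoura decomposed the output of such systems into deterministic and stochastic components for white inputs, and conjectured an extension to other inputs. We allow stationary inputs of arbitrary colour, including inputs produced by delayed output feedback. We prove that the orthogonal decomposition holds if and only if there is no feedback, and that an innovation form of the same dimension exists in either case. For feedback-free outputs with full rank innovation, we determine exactly which inputs guarantee uniqueness of the minimal innovation form. If the input is generated by a stable GLSS driven by white noise, this condition is decided by a linear matrix inequality. In contrast to the time-invariant case, persistence of excitation of every order is not sufficient, and a full rank input innovation is not necessary.
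\end{abstract}

\section{Introduction}
The object of this paper is the discrete-time stochastic \emph{Generalized Linear Switched System (GLSS)}
\begin{equation}\label{eq:sys}
\mathbf{S}\left\{
\begin{aligned}
&\bx(t+1)=\sum_{\sigma=1}^{n_\mu}(A_\sigma\bx(t)+B_\sigma\bu(t)+K_\sigma\bv(t))\p_\sigma(t)\\
&\by(t)=C\bx(t)+D\bu(t)+F\bv(t),\quad t\in\mathbb{Z}.
\end{aligned}\right.
\end{equation}
The matrices are constant and real. The input $\bu$, the output $\by$ and the switching process $\p$ are observed, while the state $\bx$ and the noise $\bv$ are not. The number of state variables is the \emph{dimension} of $\mathbf{S}$. Suitable choices of $\p$ give linear time-invariant (LTI), switched, jump-Markov \cite{Costa} and affine linear parameter-varying (LPV) systems.

\textbf{Context and motivation:}
A model identified from one experiment is meant to be used with other inputs and switching signals. One therefore needs a class of models whose matrices are determined by $(\by,\bu,\p)$ up to a change of basis. For LTI systems the minimal systems in innovation form play this role, and they are studied by splitting $\by$ into its projection $\by^d$ on the inputs and a remainder $\by^s$ \cite{LP,PK}.

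Rouphael, Mejari, Petreczky and Belkoura \cite{RMPB} proved that for a GLSS with \emph{white} input, $\by^d$ and $\by^s$ are the responses of \eqref{eq:sys} to $\bu$ and to $\bv$. They deduced existence of an innovation form and sufficient conditions for minimality and uniqueness. They conjectured that these results extend to more general inputs, such as autoregressive ones. Whiteness excludes filtered test signals and most closed-loop experiments. Absorbing a model of the input into the state does not settle the matter, since it changes the dimension and a finite-dimensional input model need not exist.

\textbf{Contribution:}
We keep the assumptions of \cite{RMPB} on switching, stability and stationarity, and drop whiteness of the input. The input may depend on the noise, but only through past outputs (Definition~\ref{def:sglss}). We prove the following.
\begin{enumerate}
\item The orthogonal decomposition holds exactly when there is no feedback from $\by$ to $\bu$ (Theorem~\ref{th:dec}). No rationality or rank condition on $\bu$ is needed.
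\item With or without feedback, there is an innovation form with the same $A_\sigma,B_\sigma,C,D$ (Theorem~\ref{th:inn}).
\item An excitation condition is necessary and sufficient for the reachable and observable innovation forms to be minimal and mutually isomorphic (Theorem~\ref{th:min}). For feedback-free outputs with full rank innovation, it yields the exact class of inputs which guarantee uniqueness (Corollary~\ref{cor:inputs}).
\item We characterize this condition for inputs independent of the switching, and, by a linear matrix inequality (LMI), for inputs generated by a stable GLSS driven by white noise (Theorem~\ref{th:exc}). The usual LTI criteria fail in both directions (Example~\ref{ex:main}).
\item For purely nondeterministic data with full rank joint innovation, we characterize existence of a realization and its minimal dimension by covariances (Theorem~\ref{th:ex}).
\end{enumerate}
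In particular, the conjecture of \cite{RMPB} holds.

\textbf{Related work:}
Systems without inputs were treated in \cite{PV,PVarxiv}, whose Hilbert space framework we use. The decomposition for LPV systems with white inputs and i.i.d.\ scheduling is due to \cite{MP}. The strongest earlier result on uniqueness with inputs that we know of is \cite{RMPB2}. It characterizes minimality and proves uniqueness of minimal innovation forms for white inputs, finite-valued i.i.d.\ switching and full rank innovation. Compared with \cite{RMPB,RMPB2,MP}, we allow coloured inputs and feedback, and our condition on the data is also necessary. On the other hand, \cite{RMPB2,MP} give identification algorithms, and we do not.

In \cite{JPC}, Granger non-causality is related to block triangular innovation representations of a joint process. That result requires a finite-dimensional realization of the joint process, and it concerns the joint model rather than the model from $\bu$ to $\by$. Closed-loop LPV identification is studied in \cite{CT}, where the exact innovation gain depends on past scheduling. Conditions for excitation were given in \cite{PB} for noiseless switched systems and in \cite{Dankers} for LPV-ARX models.

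Several ideas below come from the LTI theory: feedback-free processes \cite{Granger,CC}, their use in realization with inputs \cite{PK,LP}, and informative data \cite{Ljung}. The proof of Theorem~\ref{th:inn} adapts the projection argument behind the Kalman filter. Second moments are standard LMI variables for jump systems \cite{Costa}.

\section{Preliminaries}
This section fixes the notation, largely that of \cite{RMPB,PV}, and defines the class of systems.

\textbf{Finite sequences and matrices:}
Let $\Sigma=\{1,\dots,n_\mu\}$. We write $\Sigma^*$ for the set of words over $\Sigma$, $\epsilon$ for the empty word, $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$, and $|w|$ for the length of $w$. For $w=\sigma_1\cdots\sigma_k$ and square matrices or scalars $A_\sigma$, put $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$ and
\[
\p_w(t)=\p_{\sigma_1}(t-k+1)\cdots\p_{\sigma_k}(t),
\]
with $A_\epsilon=I$ and $\p_\epsilon=1$. The pseudoinverse of $P$ is $P^\dagger$, and $(\ba,\bb)$ is the process obtained by stacking $\ba$ and $\bb$.

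\textbf{Admissible switching and ZMWSSI processes:}
Given $\cE\subseteq\Sigma\times\Sigma$, let $L$ be the set of nonempty words in which every pair of consecutive letters belongs to $\cE$. Let $1_L$ be its indicator and $L_\epsilon=L\cup\{\epsilon\}$. The $\sigma$-algebras generated by $\{\p(k)\}_{k<t}$, $\{\p(k)\}_{k\ge t}$ and $\{\br(k)\}_{k\le t}$ are denoted by $\cF_t^{\p,-}$, $\cF_t^{\p,+}$ and $\cF_t^{\br}$.

\begin{Assumption}\label{as:mu}
No $\p_\sigma$ is almost surely zero, and $\p$ is admissible in the sense of \cite{PV,RMPB}. From admissibility we use only that there are $\cE$, $p_\sigma>0$ and $\alpha_\sigma\in\mathbb{R}$ such that:

\textbf{1.} For each $\sigma$ there is $\tau$ with $(\sigma,\tau)\in\cE$, and $\p_w=0$ for $w\notin L_\epsilon$.

\textbf{2.} $E[\p_\sigma(t)\p_\tau(t)\mid\cF_t^{\p,-}]=0$ for $\sigma\ne\tau$, and for $(\tau,\sigma)\in\cE$,
\[
\p_\tau(t-1)E[\p_\sigma^2(t)\mid\cF_t^{\p,-}]=p_\sigma\p_\tau(t-1).
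\]

\textbf{3.} $\sum_\sigma\alpha_\sigma\p_\sigma(t)=1$.

\textbf{4.} The processes $\p_w$ are square integrable and jointly wide-sense stationary.
\end{Assumption}

Examples are white scheduling with $\p_1=1$, indicators of an i.i.d.\ mode, and indicators of the transitions of a stationary Markov chain \cite[Examples 1--3]{RMPB}. For a process $\br$ and $w\in\Sigma^*$, let
\[
\bz_w^{\br}(t)=\br(t-|w|)\,\p_w(t-1)/\sqrt{p_w}.
\]

\begin{Definition}[ZMWSSI, \cite{PV}]
A process $\br$ is \emph{ZMWSSI} if $\cF_t^{\br}$ and $\cF_t^{\p,+}$ are conditionally independent given $\cF_t^{\p,-}$ for all $t$, and the processes $\bz_w^{\br}$, $w\in\Sigma^*$, have zero mean, finite variance and are jointly wide-sense stationary.
\end{Definition}

This places no restriction on colour. For example, every zero mean wide-sense stationary process independent of $\p$ is ZMWSSI.

\textbf{Projections and innovations:}
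Let $\cH_t^{\br}$ and $\cH_{t,+}^{\br}$ be the closed subspaces of $L^2$ spanned by the entries of $\bz_w^{\br}(t)$ for $w\in\Sigma^+$ and for $w\in\Sigma^*$, respectively. We denote orthogonal projection on $\cH$ by $E_l[\,\cdot\mid\cH]$. Projection, membership and orthogonality are understood entrywise, and relations containing $t$ are meant for all $t$. If $(\ba,\bb)$ is ZMWSSI, put
\[
\Lambda_w^{\ba,\bb}=E[\ba(t)\bz_w^{\bb}(t)^T],\quad
Q_w^{\ba,\bb}=E[\bz_w^{\ba}(t)\bz_w^{\bb}(t)^T],
\]
and $Q_w^{\ba}=Q_w^{\ba,\ba}$. A ZMWSSI process $\bn$ is \emph{white} if $\bn(t)\perp\cH_t^{\bn}$. A white process has \emph{full rank} if $Q_\sigma^{\bn}$ is nonsingular for all $\sigma\in\Sigma$. (In \cite{RMPB}, full rank is part of whiteness.) The \emph{innovation} of a ZMWSSI process $\br$ is the white process $\br(t)-E_l[\br(t)\mid\cH_t^{\br}]$.

\textbf{Stable filters and series:}
We call $(\{A_\sigma,B_\sigma\},C,D)$ a \emph{stable filter} if $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ has spectral radius less than one and
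\begin{equation}\label{eq:comp}
A_\tau[A_\sigma,\ B_\sigma]=0\quad\text{whenever }(\sigma,\tau)\notin\cE.
\end{equation}
Its \emph{series} is the matrix-valued map on $\Sigma^*$ given by
\begin{equation}\label{eq:markov}
M(\epsilon)=D,\qquad M(\sigma w)=\sqrt{p_{\sigma w}}\,CA_wB_\sigma.
\end{equation}
Maps obtained in this way are \emph{stable series}. The filter is \emph{reachable} if the columns of the matrices $A_wB_\sigma$ span the state space, and \emph{observable} if $\bigcap_w\ker CA_w=\{0\}$. Two filters are \emph{isomorphic} if they differ by a change of basis of the state space. For any matrix-valued map $M$ on $\Sigma^*$, let $\rk M$ be the rank of the Hankel matrix $[M(ws)]_{s\in\Sigma^*,\,w\in\Sigma^+}$.

\begin{Lemma}\label{lem:series}
A map $M$ is a stable series if and only if it vanishes outside $L_\epsilon$, $\sum_w\|M(w)\|^2<\infty$ and $\rk M<\infty$. In that case the least dimension of a stable filter with series $M$ is $\rk M$. It is attained exactly by the reachable and observable filters, and these are all isomorphic.
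\end{Lemma}
\begin{proof}
Without \eqref{eq:comp} and the condition on the support, this is \cite[Theorems 1 and 3]{PVarxiv}, applied to the columns of $w\mapsto M(\sigma w)$ and the matrices $\sqrt{p_\sigma}A_\sigma$. Condition \eqref{eq:comp} makes $M$ vanish outside $L_\epsilon$. Conversely, if $M$ vanishes there and $(\sigma,\tau)\notin\cE$, then $CA_sA_\tau B_\sigma=0$ and $CA_sA_\tau A_\sigma A_wB_\rho=0$ for all $s,w,\rho$. For a reachable and observable filter this gives \eqref{eq:comp}.
\end{proof}

We also use that finiteness of $\rk M$ is preserved by appending a fixed word to all words of the support, and by pointwise multiplication by the indicator of a regular language, such as $L$ \cite{BR}.

By Lemma~\ref{lem:resp} in the Appendix, a stable filter driven by any ZMWSSI process $\br$ has a unique stationary state, and its output is
\begin{equation}\label{eq:resp}
M[\br](t)=\sum_{k\ge0}\ \sum_{|w|=k}M(w)\bz_w^{\br}(t).
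\end{equation}

\textbf{Assumptions on GLSSs:}
The following class is used throughout.

\begin{Definition}[Stationary GLSS]\label{def:sglss}
The system \eqref{eq:sys} is a \emph{stationary GLSS (sGLSS)} of $(\by,\bu,\p)$ if:

\textbf{1.} $(\{A_\sigma,[B_\sigma,K_\sigma]\},C,[D,F])$ is a stable filter and $(\bx,\bu,\bv)$ is ZMWSSI.

\textbf{2.} $\bv(t)\perp\cH_t^{\bu,\bv}$, and $Q_\sigma^{\bv,\bu}=0$ for all $\sigma\in\Sigma$.

\textbf{3.} $E_l[\bu(t)\mid\cH_t^{\bu,\bv}]\in\cH_t^{\bu,\by}$.
\end{Definition}

Condition 2 says that the current noise is uncorrelated with the past and with the current input. Condition 3 says that past noise affects the input only through measured signals. Reachability, observability and isomorphism of sGLSSs refer to the filter in condition 1. We write its series as $[G_u,G_v]$, so that
\begin{equation}\label{eq:split}
\by=G_u[\bu]+G_v[\bv].
\end{equation}
An sGLSS is \emph{minimal} if no sGLSS of $(\by,\bu,\p)$ has smaller dimension.

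\begin{Remark}[Inputs covered]\label{rem:class}
(i) If $\bv$ is white and $\cH_t^{\bu}\perp\cH_t^{\bv}$, then conditions 2 and 3 hold, whatever the colour of $\bu$.

(ii) In \cite{RMPB}, $(\bu,\bv)$ is white, so the projection in condition 3 is zero. The identity $Q_\sigma^{\bv,\bu}=0$ is used in the proof of \cite[Lemma 1]{RMPB}, and we regard it as part of the definition given there. The example $\by=\bv$ shows that it cannot be omitted.

(iii) Let $\bu=R[\by]+\bd$, where $R$ is a stable series with $R(\epsilon)=0$, $\bv$ is white, and $\cH_t^{\bd}\perp\cH_t^{\bv}$. Suppose that the closed loop is a stable filter driven by the ZMWSSI process $(\bd,\bv)$. Then $\cH_t^{\bd}\subseteq\cH_t^{\bu,\by}\subseteq\cH_t^{\bu,\bv}=\cH_t^{\bd,\bv}$. Conditions 2 and 3 hold, the projection being $R[\by](t)+E_l[\bd(t)\mid\cH_t^{\bd}]$.
\end{Remark}

\section{Main result}
Let $(\bu,\by)$ be ZMWSSI. As in \cite{RMPB}, its \emph{deterministic component}, \emph{stochastic component} and \emph{output innovation} are
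\begin{align*}
\by^d(t)&=E_l[\by(t)\mid\cH_{t,+}^{\bu}],\qquad \by^s=\by-\by^d,\\
\be(t)&=\by(t)-E_l[\by(t)\mid\cH_t^{\bu,\by}+\operatorname{span}\bu(t)].
\end{align*}
Let $\be^s$ be the innovation of $\by^s$. We call $\by$ \emph{feedback-free} if past outputs do not help to predict the input (cf.\ \cite{Granger,JPC}), that is,
\[
E_l[\bu(t)\mid\cH_t^{\bu,\by}]\in\cH_t^{\bu}.
\]

\begin{Theorem}[Decomposition]\label{th:dec}
For any sGLSS of $(\by,\bu,\p)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\by$ is feedback-free.
\item[(b)] $\cH_t^{\bu}\perp\cH_t^{\bv}$.
\item[(c)] $\cH_t^{\bu}\perp\cH_t^{\by^s}$.
\end{enumerate}
If they hold, then $\by^d=G_u[\bu]$, $\by^s=G_v[\bv]$ and $\be=\be^s$.
\end{Theorem}

The proof is in Appendix~\ref{app:dec}. Thus $\by^d$ is the output of \eqref{eq:sys} with the noise removed, and $\by^s$ is its output with the input removed. For white $(\bu,\bv)$, (a) is automatic and we recover \cite[Theorem 1]{RMPB}.

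With feedback the conclusion can fail. In the scalar LTI example $\by(t)=\bv(t)+\frac12\bv(t-1)$, $\bu(t)=\by(t-1)$, we have $G_u=0$ but $\by^d\ne0$. The innovation form, however, does not depend on the decomposition.

\begin{Definition}[Innovation form]
An sGLSS is in \emph{innovation form} if $F=I$ and $\bv=\be$.
\end{Definition}

By Theorem~\ref{th:dec}, this agrees with \cite{RMPB} when $\by$ is feedback-free.

\begin{Theorem}[Innovation form]\label{th:inn}
For any sGLSS \eqref{eq:sys} of $(\by,\bu,\p)$ there are matrices $\hat K_\sigma$ such that replacing $(K_\sigma,F,\bv)$ by $(\hat K_\sigma,I,\be)$ gives an sGLSS of $(\by,\bu,\p)$. Its state is $E_l[\bx(t)\mid\cH_t^{\bu,\by}]$.
\end{Theorem}

The proof is in Appendix~\ref{app:inn}. It follows that the minimal dimension is always attained in innovation form. Note that condition 3 of Definition~\ref{def:sglss} is automatic for $\bv=\be$, because $\cH_t^{\bu,\be}\subseteq\cH_t^{\bu,\by}$. Hence it excludes no data which have an innovation form.

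We also obtain a converse of Theorem~\ref{th:dec}. Unlike \cite[Theorem 2]{RMPB}, it does not presuppose a realization of $\by$.

\begin{Corollary}[Converse]
Let $(\bu,\by)$ be ZMWSSI. Then $\by$ is feedback-free and has an sGLSS if and only if $\cH_t^{\bu}\perp\cH_t^{\by^s}$, $\by^d=G[\bu]$ for a stable series $G$, and $\by^s$ is the output of an sGLSS without input.
\end{Corollary}
\begin{proof}
Necessity is Theorem~\ref{th:dec}. For sufficiency, Theorem~\ref{th:inn} without input gives $\by^s=G'[\be^s]$ with $G'$ stable. By Lemma~\ref{lem:der}, $(\bu,\be^s)$ is ZMWSSI and $\cH_t^{\be^s}\subseteq\cH_t^{\by^s}\perp\cH_t^{\bu}$. By Remark~\ref{rem:class}(i), a stable filter with series $[G,G']$ driven by $(\bu,\be^s)$ is an sGLSS of $(\by,\bu,\p)$. It satisfies Theorem~\ref{th:dec}(b).
\end{proof}

Minimality and uniqueness do require a condition on the data.

\begin{Definition}[Exciting process]
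A ZMWSSI process $\br$ is \emph{exciting} if $M=0$ is the only stable series with $M[\br]=0$.
\end{Definition}

\begin{Theorem}[Minimality and isomorphism]\label{th:min}
Suppose that $(\by,\bu,\p)$ has an sGLSS. The following statements about its sGLSSs are equivalent.
\begin{enumerate}
\item[(a)] $(\bu,\be)$ is exciting.
\item[(b)] An sGLSS in innovation form is minimal if and only if it is reachable and observable.
\item[(c)] All reachable and observable sGLSSs in innovation form are isomorphic.
\end{enumerate}
If they hold, then the minimal innovation form is unique up to isomorphism. Moreover, $G_u$ and both terms of \eqref{eq:split} are then the same for all sGLSSs of $(\by,\bu,\p)$.
\end{Theorem}

The proof is in Appendix~\ref{app:min}. The last assertion gives a canonical decomposition in closed loop too, although it need not be orthogonal. The next theorem makes excitation verifiable.

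\begin{Theorem}[Tests for excitation]\label{th:exc}
Let $\br$ be ZMWSSI with values in $\mathbb{R}^m$.

\textbf{1.} If the innovation of $\br$ has full rank, then $\br$ is exciting.

\textbf{2.} Let $\br$ be independent of $\p$. Then $\br$ is exciting if and only if $(\br(0),\dots,\br(k))$ has a nonsingular covariance matrix for every $k$.

\textbf{3.} Let $\br$ be the output of a stable filter $(\{\Phi_\sigma,\Psi_\sigma\},\Gamma,\Delta)$ of dimension $\ell$, driven by a white process $\bn$. Put
\[
X_\sigma=\begin{bmatrix}\sqrt{p_\sigma}\,\Phi_\sigma\\ \Gamma\end{bmatrix},\qquad
N_\sigma=\begin{bmatrix}\sqrt{p_\sigma}\,\Psi_\sigma\\ \Delta\end{bmatrix}Q_\sigma^{\bn}.
\]
Then $\br$ is exciting if and only if there are no symmetric matrices $Z_\sigma$ of size $\ell+m$ and $Y_\sigma$ of size $m$ such that, for all $\sigma\in\Sigma$,
\begin{equation}\label{eq:lmi}
\begin{gathered}
Z_\sigma\succeq\diag(0,Y_\sigma)\succeq0,\qquad Z_\sigma N_\sigma=0,\\
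P_\sigma\succeq\sum_{\tau:(\sigma,\tau)\in\cE}X_\tau^TZ_\tau X_\tau,\qquad
\sum_{\tau\in\Sigma}\operatorname{tr}Y_\tau=1,
\end{gathered}
\end{equation}
where $P_\sigma$ is the upper left $\ell\times\ell$ block of $Z_\sigma$.
\end{Theorem}

The proof is in Appendix~\ref{app:exc}. In part 3 the filter need not be minimal or in innovation form, and $\bn$ need not have full rank.

\begin{Corollary}[Inputs which guarantee uniqueness]\label{cor:inputs}
Let $\bu$ be ZMWSSI.

\textbf{1.} If $\bu$ is exciting, then all conclusions of Theorem~\ref{th:min} hold for every feedback-free $\by$ which has an sGLSS and for which $\be$ has full rank.

\textbf{2.} If $\bu$ is not exciting, then on an extension of the probability space there is such a $\by$ with a continuum of pairwise non-isomorphic minimal sGLSSs in innovation form.
\end{Corollary}
\begin{proof}
1. Theorem~\ref{th:dec}, applied to an innovation form, gives $\cH_{t,+}^{\bu}\perp\cH_{t,+}^{\be}$. So $G[\bu]+G'[\be]=0$ forces both terms to vanish. The white process $\be$ is exciting by Theorem~\ref{th:exc}, hence $G=0$ and $G'=0$.

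2. Take a nonzero row-valued stable series $g$ with $g[\bu]=0$, and a reachable and observable filter $(\{A_\sigma,B_\sigma\},c,d)$ for it. Let $\bn=(\bn_1,\bn_2)$ be i.i.d.\ standard Gaussian and independent of $(\bu,\p)$, with $\bn_1$ scalar and $\bn_2$ of the size of $\bu$. For $\lambda\in\mathbb{R}$, consider the sGLSS $\mathbf{S}_\lambda$ given by
\begin{align*}
\bx(t+1)&=\sum_\sigma\big(A_\sigma\bx(t)+B_\sigma(\lambda\bu(t)+\bn_2(t))\big)\p_\sigma(t),\\
\by_1&=c\bx+\lambda d\bu+\bn_1,\qquad \by_2=\bn_2.
\end{align*}
Its output is feedback-free. Since $g[\bu]=0$, we have $\by_1=\bn_1+g[\bn_2]-d\bn_2$ for every $\lambda$. Hence $\cH_t^{\by}=\cH_t^{\bn}$ and $\by(t)-\bn(t)\in\cH_t^{\bn}$. Therefore $\be=\bn$, which has full rank, and $\mathbf{S}_\lambda$ is in innovation form.

If $[G,G']$ is the series of any innovation form of $\by$, then $G'[\bn]=\by$ by orthogonality. As $\bn$ is exciting, $G'$ is the noise series of $\mathbf{S}_\lambda$, so $\rk G'=\rk g$. By Theorem~\ref{th:inn}, every sGLSS of $(\by,\bu,\p)$ has dimension at least $\rk g$, and thus each $\mathbf{S}_\lambda$ is minimal. The series from $\bu$ to $\by_1$ is $\lambda g$, so no two of them are isomorphic.
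\end{proof}

\begin{Remark}[Autoregressive inputs]
Suppose that
\[
\bu(t)=\sum_{1\le|w|\le k}R(w)\bz_w^{\bu}(t)+\bn(t),
\]
where $\bn$ is white of full rank and $\bu$ is the output of a stable filter driven by $\bn$. This includes ordinary stable autoregressions, by Assumption~\ref{as:mu}.3. Then $\bn$ is the innovation of $\bu$, so $\bu$ is exciting. Theorems~\ref{th:dec}--\ref{th:inn} and Corollary~\ref{cor:inputs} thus give the extension conjectured in \cite{RMPB}. The extra hypotheses of \cite[Corollary 3]{RMPB} on $B_\sigma$, $K_\sigma$ and $D$ are not needed.
\end{Remark}

For LTI systems and inputs with rational spectral density, excitation is equivalent both to full rank of the input innovation and to nonsingularity of all finite covariance matrices. For GLSSs both equivalences fail.

\begin{Example}\label{ex:main}
Let $\Sigma=\{1,2\}$, $\p_1=1$, and let $\p_2$ be i.i.d.\ and uniform on $\{-1,1\}$. Let $\bn$ be scalar, i.i.d.\ standard Gaussian and independent of $\p$. Define
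\[
\bu_1(t)=\bn(t)-\lambda\bn(t-1),\quad \bu_2(t)=\p_2(t-1)\bn(t-1).
\]
The variables $\bz_w^{\bn}(t)$ are orthonormal, $\bz_w^{\bu_1}=\bz_w^{\bn}-\lambda\bz_{1w}^{\bn}$ and $\bz_w^{\bu_2}=\bz_{2w}^{\bn}$. So a stable series $g=[a,b]$ satisfies $g[\bu]=0$ exactly when, for all $w$,
\[
a(\epsilon)=0,\quad a(1w)=\lambda a(w),\quad b(w)=-a(2w).
\]

Let $\lambda=1/2$. No nonzero solution has finite support. Hence every finite family of entries of the $\bz_w^{\bu}(t)$ has a nonsingular covariance matrix. Yet $b(\epsilon)=1$, $a(1^k2)=-2^{-k}$ for $k\ge0$, with all other values zero, is a stable solution. So $\bu$ is not exciting.

Let $\lambda=1$. Then $a(1^kw)=a(w)$, and square summability forces $g=0$. So $\bu$ is exciting. However,
\[
\sum_{k<N}\Big(1-\frac kN\Big)\bu_1(t-k)=\bn(t)-\frac1N\sum_{k=1}^N\bn(t-k)
\]
tends to $\bn(t)$. Thus $\cH_t^{\bu}=\cH_t^{\bn}$, and the innovation $(\bn,0)$ of $\bu$ does not have full rank.
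\end{Example}

Finally, we turn to existence of a realization.

\begin{Theorem}[Existence]\label{th:ex}
Let $(\bu,\by)$ be ZMWSSI with full rank innovation $\bn$, and put $\br=(\bu,\be)$. Then $\br$ is exciting, and there is a unique map $M$ which vanishes outside $L_\epsilon$ and satisfies, for $w\in L_\epsilon$,
\begin{equation}\label{eq:rec}
M(w)Q_w^{\br,\bn}=\Lambda_w^{\by,\bn}-\sum_{w=ss',\ s\ne\epsilon}M(s')\Lambda_s^{\br,\bn}.
\end{equation}
Assume also that $(\bu,\by)$ is purely nondeterministic, i.e., $\cH_t^{\bu,\by}=\cH_t^{\bn}$. Then $(\by,\bu,\p)$ has an sGLSS if and only if $\rk M<\infty$, $\sum_w\|M(w)\|^2<\infty$ and $Q_\sigma^{\be,\bu}=0$ for all $\sigma\in\Sigma$. In that case the minimal dimension is $\rk M$, and every innovation form has series $M$.
\end{Theorem}

The proof is in Appendix~\ref{app:ex}. Feedback is allowed here, and the input need not have a finite-dimensional model.

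\section{Conclusion}
For stable stationary GLSSs with admissible switching, whiteness of the input can be replaced by exact conditions. Absence of feedback characterizes the orthogonal decomposition, and excitation characterizes uniqueness of reachable and observable innovation forms. Existence of an innovation form needs neither. Switching processes which are not admissible, and unstable plants in closed loop, are not covered.

\section{Appendix: Proofs of Theorems \ref{th:dec}--\ref{th:ex}}
\subsection{Auxiliary results}
The first two lemmas collect facts of the kind used in \cite{PV}. We prove them to make clear that neither whiteness nor a rank condition is involved. Put
\[
\chi_\sigma(t)=p_\sigma^{-1}E[\p_\sigma^2(t)\mid\cF_t^{\p,-}].
\]

\begin{Lemma}\label{lem:cov}
Let $\br$ be ZMWSSI and let $\ba,\bb,\bc$ be subvectors of $\br$.

(i) Multiplication by $\p_\sigma(t)/\sqrt{p_\sigma}$ does not increase the $L^2$ norm of $\cF_t^{\br}\vee\cF_t^{\p,-}$-measurable variables.

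(ii) $E[\bz_w^{\ba}(t)\bz_{w'}^{\bb}(t)^T]=0$ unless one of $w,w'$ is a suffix of the other. Moreover,
\begin{align*}
E[\bz_w^{\ba}(t)\bz_{sw}^{\bb}(t)^T]&=1_L(sw)\Lambda_s^{\ba,\bb}&&(s\in\Sigma^+),\\
Q_{\sigma w}^{\ba,\bb}&=1_L(\sigma w)Q_\sigma^{\ba,\bb}&&(\sigma\in\Sigma).
\end{align*}

(iii) $\cH_{t,+}^{\ba}\subseteq\cH_{t+1}^{\ba}$ and $Q_\epsilon^{\ba,\bb}=\sum_\sigma\alpha_\sigma^2p_\sigma Q_\sigma^{\ba,\bb}$.

(iv) If $\ba(t)\in\cH_t^{\bc}$ and $\bb(t)\perp\cH_t^{\bc}$, then $Q_w^{\ba,\bb}=0$ for all $w$.
\end{Lemma}
\begin{proof}
By Assumption~\ref{as:mu}, $\chi_\sigma(t)\p_\tau(t-1)=1_L(\tau\sigma)\p_\tau(t-1)$. Almost surely some $\p_\tau(t-1)$ is nonzero, so $\chi_\sigma(t)\in\{0,1\}$. Also,
\begin{equation}\label{eq:chi}
\chi_\sigma(t)\bz_w^{\br}(t)=1_L(w\sigma)\bz_w^{\br}(t),\quad w\in\Sigma^+.
\end{equation}
For square integrable $\cF_t^{\br}\vee\cF_t^{\p,-}$-measurable $f,f'$, conditional independence gives
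\begin{equation}\label{eq:iso}
E[ff'\p_\sigma(t)\p_\tau(t)]=\delta_{\sigma\tau}\,p_\sigma E[\chi_\sigma(t)ff'].
\end{equation}
The case $f=f'$, $\sigma=\tau$ has a nonnegative integrand. It proves (i), and hence integrability in the other cases.

Now $\bz_{w\sigma}^{\br}(t+1)=\bz_w^{\br}(t)\p_\sigma(t)/\sqrt{p_\sigma}$. By \eqref{eq:iso}, words with different last letters give zero covariance. By \eqref{eq:chi}--\eqref{eq:iso} and stationarity, a common last letter of two words in $L$ can be deleted without changing the covariance, provided one of them has length at least two. Words outside $L_\epsilon$ give zero variables. Repeated deletion proves (ii).

Part (iii) follows from $\bz_w^{\br}(t)=\sum_\sigma\alpha_\sigma\sqrt{p_\sigma}\,\bz_{w\sigma}^{\br}(t+1)$. For (iv), \eqref{eq:chi} shows that $\chi_\sigma(t)\cH_t^{\bc}\subseteq\cH_t^{\bc}$. Hence $Q_\sigma^{\ba,\bb}=E[\chi_\sigma(t)\ba(t)\bb(t)^T]=0$, and (ii), (iii) cover the other words.
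\end{proof}

Call $\bh$ \emph{derived from} $\br$ if $\bh(t)$ is the mean-square limit of finite sums $\sum_wM_N(w)\bz_w^{\br}(t)$ whose coefficients do not depend on $t$.

\begin{Lemma}\label{lem:der}
If $\br$ is ZMWSSI and $\bh$ is derived from $\br$, then $(\br,\bh)$ is ZMWSSI, $\cH_t^{\bh}\subseteq\cH_t^{\br}$, and
\[
\bz_s^{\bh}(t)=\lim_N\sum_wM_N(w)\bz_{ws}^{\br}(t).
\]
\end{Lemma}
\begin{proof}
We have $\cF_t^{\bh}\subseteq\cF_t^{\br}\vee\cF_t^{\p,-}$ up to null sets, which gives the conditional independence. The formula follows by applying Lemma~\ref{lem:cov}(i) $|s|$ times. It implies the inclusion. Zero mean and joint stationarity pass to mean-square limits.
\end{proof}

All projections used in this paper are derived processes. Indeed, they are limits of projections on the variables with $|w|\le N$, whose coefficients are independent of $t$ by stationarity.

\begin{Lemma}\label{lem:resp}
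Given a stable filter and a ZMWSSI process $\br$, there is a unique $\bx$ such that $(\bx,\br)$ is ZMWSSI and
\[
\bx(t+1)=\sum_\sigma(A_\sigma\bx(t)+B_\sigma\br(t))\p_\sigma(t).
\]
It is derived from $\br$, $\bx(t)\in\cH_t^{\br}$, and $C\bx+D\br$ is given by the mean-square convergent series \eqref{eq:resp}.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:cov}(ii), for a ZMWSSI process $\ba$, $k\ge1$ and any matrices $R(w)$,
\[
E\Big\|\sum_{|w|=k}R(w)\bz_w^{\ba}(t)\Big\|^2\le\max_\sigma\|Q_\sigma^{\ba}\|\sum_{|w|=k}\|R(w)\|_F^2.
\]
The sums $\sum_{|w|=k}p_w\|A_w\|_F^2$ decay geometrically, because $\sum_{|w|=k}p_wA_w\otimes A_w=(\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma)^k$. Hence
\[
\bx(t)=\sum_{k\ge0}\ \sum_{\sigma,\,|w|=k}\sqrt{p_{\sigma w}}\,A_wB_\sigma\bz_{\sigma w}^{\br}(t)
\]
converges, and Lemma~\ref{lem:der} shows that it has the required properties. Any other solution $\bx'$ differs from the sum over $k<N$ by $\sum_{|w|=N}\sqrt{p_w}A_w\bz_w^{\bx'}(t)$. This tends to zero by the same bound.
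\end{proof}

\begin{Lemma}\label{lem:conv}
Let $(\br,\bn)$ be ZMWSSI with $\bn(t)\perp\cH_t^{\br}$. For every stable series $M$ and $w\in L_\epsilon$,
\begin{equation}\label{eq:conv}
\Lambda_w^{M[\br],\bn}=M(w)Q_w^{\br,\bn}+\sum_{w=ss',\ s\ne\epsilon}M(s')\Lambda_s^{\br,\bn}.
\end{equation}
If $Q_w^{\br,\bn}$ is invertible for all $w\in L_\epsilon$, then $\br$ is exciting.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:cov}(ii) to each term of \eqref{eq:resp}. Words having $w$ as a proper suffix contribute nothing, since $\Lambda_s^{\bn,\br}=0$ for $s\ne\epsilon$. This proves \eqref{eq:conv}. If $M[\br]=0$ and the matrices are invertible, then $M(w)=0$ by induction on $|w|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dec}}\label{app:dec}
By Lemmas~\ref{lem:der} and \ref{lem:resp}, $\cH_t^{\bu,\by}\subseteq\cH_t^{\bu,\bv}$. So condition 3 of Definition~\ref{def:sglss} says that $\bu(t)$ has the same projection on both spaces.

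\emph{(a)$\Rightarrow$(b).} By (a), $\bu(t)$ is the sum of an element of $\cH_t^{\bu}$ and a vector orthogonal to $\cH_t^{\bu,\bv}$. Hence, for $w\in\Sigma^+$,
\begin{equation}\label{eq:ind}
\bz_w^{\bv}(t)\perp\cH_t^{\bu}\ \Longrightarrow\ \Lambda_w^{\bu,\bv}=0.
\end{equation}
We prove the left-hand side by induction on $|w|$. Let $w'\in\Sigma^+$. By Lemma~\ref{lem:cov}(ii), $E[\bz_{w'}^{\bu}(t)\bz_w^{\bv}(t)^T]$ is zero or one of
\[
Q_\sigma^{\bu,\bv},\qquad(\Lambda_s^{\bv,\bu})^T\ (s\ne\epsilon),\qquad\Lambda_s^{\bu,\bv}\ (0<|s|<|w|).
\]
The first two vanish by condition 2. The third does not occur for $|w|=1$, and otherwise vanishes by the induction hypothesis and \eqref{eq:ind}. This proves (b).

\emph{(b)$\Rightarrow$(c).} By Lemma~\ref{lem:cov}(iii), $\cH_{t,+}^{\bu}\perp\cH_{t,+}^{\bv}$. The two terms of \eqref{eq:split} lie in these two spaces. Projecting on the first gives $\by^d=G_u[\bu]$ and $\by^s=G_v[\bv]$. By Lemma~\ref{lem:der}, $\cH_t^{\by^s}\subseteq\cH_t^{\bv}$, and (c) follows.

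\emph{(c)$\Rightarrow$(a).} Since $\by^d$ is derived from $\bu$, we have $\cH_t^{\bu,\by}=\cH_t^{\bu}\oplus\cH_t^{\by^s}$. Moreover, $\bu(t)\in\cH_{t+1}^{\bu}$ is orthogonal to $\cH_{t+1}^{\by^s}\supseteq\cH_t^{\by^s}$. This gives (a).

Finally, under (c), the space in the definition of $\be(t)$ is $\cH_{t,+}^{\bu}\oplus\cH_t^{\by^s}$. The projection of $\by(t)$ on it is $\by^d(t)+E_l[\by^s(t)\mid\cH_t^{\by^s}]$. Hence $\be=\be^s$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:inn}}\label{app:inn}
Put $\hat\bx(t)=E_l[\bx(t)\mid\cH_t^{\bu,\by}]$, $\tilde\bx=\bx-\hat\bx$ and $\ba=(\tilde\bx,\bv)$.

\begin{Lemma}\label{lem:err}
We have $\ba(t)\perp\cH_t^{\bu,\by}$, $Q_\sigma^{\ba,\bu}=0$ for all $\sigma$, and $\be=[C,F]\ba$.
\end{Lemma}
\begin{proof}
The first claim and $Q_\sigma^{\bv,\bu}=0$ follow from the definition of $\hat\bx$ and condition 2. By condition 3, $\bu=\bu'+\bu''$ with $\bu'(t)\in\cH_t^{\bu,\by}$ and $\bu''(t)\perp\cH_t^{\bu,\bv}$. The vector $\tilde\bx(t)$ is orthogonal to the first space and belongs to the second. Two applications of Lemma~\ref{lem:cov}(iv) give $Q_\sigma^{\tilde\bx,\bu}=0$. By Lemma~\ref{lem:cov}(iii), $\ba(t)\perp\bu(t)$. The identity $\by=C\hat\bx+D\bu+[C,F]\ba$ now gives the last claim.
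\end{proof}

Define
\[
\hat K_\sigma=[A_\sigma,K_\sigma]Q_\sigma^{\ba,\be}(Q_\sigma^{\be})^\dagger,\quad
\bh_\sigma=[A_\sigma,K_\sigma]\ba-\hat K_\sigma\be.
\]
Since $\ker Q_\sigma^{\be}\subseteq\ker Q_\sigma^{\ba,\be}$, we have $Q_\sigma^{\bh_\sigma,\be}=0$. The process $\bh_\sigma$ is a linear function of $\ba$, so Lemma~\ref{lem:err} gives $\bh_\sigma(t)\perp\cH_t^{\bu,\by}$ and $Q_\sigma^{\bh_\sigma,\bu}=0$. From $\by=C\hat\bx+D\bu+\be$ and Lemma~\ref{lem:cov}(iv) we get $Q_\sigma^{\bh_\sigma,\by}=0$. Lemma~\ref{lem:cov}(ii) then shows that $\bh_\sigma(t)\p_\sigma(t)\perp\cH_{t+1}^{\bu,\by}$.

The state equation can be written as
\begin{align*}
\bx(t+1)={}&\sum_\sigma(A_\sigma\hat\bx(t)+B_\sigma\bu(t)+\hat K_\sigma\be(t))\p_\sigma(t)\\
&+\sum_\sigma\bh_\sigma(t)\p_\sigma(t).
\end{align*}
The first sum lies in $\cH_{t+1}^{\bu,\by}$ by Lemma~\ref{lem:der}, and the second is orthogonal to it. So the first sum equals $\hat\bx(t+1)$.

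It remains to check Definition~\ref{def:sglss}. The matrices $A_\sigma$ are unchanged, and the formula for $\hat K_\sigma$ gives $A_\tau\hat K_\sigma=0$ for $(\sigma,\tau)\notin\cE$. The process $(\hat\bx,\bu,\be)$ is derived from $(\bu,\by)$, hence ZMWSSI. Conditions 2 and 3 follow from $\cH_t^{\bu,\be}\subseteq\cH_t^{\bu,\by}$ and Lemma~\ref{lem:err}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:min}}\label{app:min}
\begin{Lemma}\label{lem:delay}
If $\br$ is not exciting, then for every $k\ge1$ there is a nonzero row-valued stable series $g_k$ which vanishes on all words shorter than $k$ and satisfies $g_k[\br]=0$. Moreover, $\rk g_k\ge k$.
\end{Lemma}
\begin{proof}
Take a row-valued stable $g$ with $g[\br]=0$ and $g(w_0)\ne0$. By Assumption~\ref{as:mu}.1 there is a word $s$ of length $k$ with $w_0s\in L$. Put $g_k(ws)=1_L(ws)g(w)$, and let $g_k$ vanish on words not ending in $s$. Then $g_k$ is nonzero, and it is stable by Lemma~\ref{lem:series} and the closure properties stated after it. Lemma~\ref{lem:der} gives $g_k[\br]=\bz_s^{g[\br]}=0$.

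In a filter of dimension $\ell$, the span of the columns of all $A_wB_\sigma$ is already attained for $|\sigma w|\le\ell$. If such a filter had series $g_k$ and $\ell<k$, then $C$ would vanish on this span, giving $g_k=0$.
\end{proof}

Let $\mathcal{M}$ be the set of stable series $M$ such that $\by=M[(\bu,\be)]$ and the second block of $M(\epsilon)$ is $I$. By Theorem~\ref{th:inn}, $\mathcal{M}$ is nonempty, and conditions 2 and 3 of Definition~\ref{def:sglss} hold for $\bv=\be$. These conditions do not involve the matrices. So, by Lemma~\ref{lem:resp}, the innovation forms are exactly the stable filters with series in $\mathcal{M}$. By Theorem~\ref{th:inn} and Lemma~\ref{lem:series}, the minimal dimension of an sGLSS is $\min_{M\in\mathcal{M}}\rk M$.

If (a) holds, then $\mathcal{M}$ has one element, and Lemma~\ref{lem:series} gives (b) and (c). Every sGLSS has the same $G_u$ as its innovation form from Theorem~\ref{th:inn}, which proves the final assertions.

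If (a) fails, take $M\in\mathcal{M}$, a nonzero column vector $\xi$ of the size of $\by$, and $g_k$ from Lemma~\ref{lem:delay} for $\br=(\bu,\be)$. Then $M+\xi g_k\in\mathcal{M}$ and $\rk(M+\xi g_k)\ge k-\rk M$. Hence there are reachable and observable innovation forms of arbitrarily large dimension. Both (b) and (c) fail. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:exc}}\label{app:exc}
\emph{Part 1.} Let $\bn$ be the innovation of $\br$. By Lemma~\ref{lem:cov}(iv), $Q_w^{\br,\bn}=Q_w^{\bn}$. This matrix is invertible for $w\in L_\epsilon$ by Lemma~\ref{lem:cov}(ii)--(iii). Now apply Lemma~\ref{lem:conv}.

\emph{Part 2.} If one of the covariance matrices is singular, stationarity gives a relation $\sum_{k\le N}h_k\br(t-k)=0$ with row vectors $h_k$ and $h_0\ne0$. Put $g(w)=\alpha_w\sqrt{p_w}\,h_{|w|}$ for $w\in L_\epsilon$, $|w|\le N$, and $g(w)=0$ otherwise. Then $g$ is stable and nonzero, and $g[\br]=0$ by Assumption~\ref{as:mu}.3.

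Conversely, let all the covariance matrices be nonsingular. Suppose $g[\br]=0$, where $g$ is the row-valued series of a stable filter $(\{A_\sigma,B_\sigma\},c,d)$. Fix $w\in L_\epsilon$ and write $m_s=\p_s(t-1)/\sqrt{p_s}$. Multiply $g[\br](t)=0$ by $m_w$ and take the conditional expectation given the whole process $\br$. By independence,
\begin{equation}\label{eq:h}
\sum_{k\ge0}h_k\br(t-k)=0,\qquad h_k=\sum_{|s|=k}g(s)E[m_sm_w],
\end{equation}
with convergence in $L^1$.

The proof of Lemma~\ref{lem:cov}(ii) does not use zero mean, so it applies to the constant process $1$. It gives $h_{|w|}=g(w)E[m_w^2]$ with $E[m_w^2]>0$, and $h_{|w|+j}=\sum_{|s|=j}g(sw)E[m_s]$ for $j\ge1$. By Assumption~\ref{as:mu}.2--3, $E[\p_\sigma(t)\mid\cF_t^{\p,-}]=\alpha_\sigma p_\sigma\chi_\sigma(t)$. So for $s=\sigma_1\cdots\sigma_j\in L$,
\[
\sqrt{p_s}\,E[m_s]=E[\p_{\sigma_1}(t)]\prod_{i=2}^j\alpha_{\sigma_i}p_{\sigma_i}.
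\]
Using \eqref{eq:comp} and \eqref{eq:markov}, we obtain $h_{|w|+j}=\sqrt{p_w}\,cA_w\bar A^{j-1}\bar B$, where $\bar A=\sum_\sigma\alpha_\sigma p_\sigma A_\sigma$ and $\bar B=\sum_\sigma E[\p_\sigma(t)]B_\sigma$.

Consequently, the formal power series $\det(I-z\bar A)\sum_kh_kz^k$ is a polynomial $\sum_kq_kz^k$. A finite linear combination of time shifts of \eqref{eq:h} gives $\sum_kq_k\br(t-k)=0$. By nonsingularity all $q_k$ vanish, and hence so do all $h_k$. Thus $g(w)=0$. Since $w$ was arbitrary, $g=0$.

\emph{Part 3.} We first express $g[\br]=0$ as a constrained recursion. Let $W$ be the series of the given filter. By Lemma~\ref{lem:delay} it suffices to consider row-valued $g$ with $g(\epsilon)=0$. Put
\[
\kappa(w)=\sum_{w=ss'}\sqrt{p_s}\,g(s')\Gamma\Phi_s,\quad
\zeta(\sigma w)=[\kappa(w),\ g(\sigma w)].
\]
Since $\Phi_{\sigma s}=\Phi_s\Phi_\sigma$,
\begin{equation}\label{eq:kappa}
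\kappa(\epsilon)=0,\qquad\kappa(\sigma w)=\zeta(\sigma w)X_\sigma.
\end{equation}
By Lemmas~\ref{lem:cov} and \ref{lem:conv}, $Q_w^{\br,\bn}=\Delta Q_w^{\bn}$ and $\Lambda_s^{\br,\bn}=W(s)Q_s^{\bn}$. If $g$ is stable, \eqref{eq:conv} gives $\Lambda_\epsilon^{g[\br],\bn}=0$ and, for $\sigma w\in L$,
\[
\Lambda_{\sigma w}^{g[\br],\bn}=\big(g(\sigma w)\Delta+\sqrt{p_\sigma}\,\kappa(w)\Psi_\sigma\big)Q_\sigma^{\bn}.
\]
As $g[\br](t)\in\cH_{t,+}^{\bn}$, the equation $g[\br]=0$ is equivalent to
\begin{equation}\label{eq:null}
\zeta(\sigma w)N_\sigma=0\quad\text{for all }\sigma w\in L.
\end{equation}

\emph{If $\br$ is not exciting, then \eqref{eq:lmi} is feasible.}
Take a nonzero stable $g$ with $g(\epsilon)=0$ which satisfies \eqref{eq:null}. The terms with $|s|=k$ in the definition of $\kappa$ form a map of $\ell^2$ norm at most
\[
\|g\|_{\ell^2}\|\Gamma\|\Big(\sum_{|s|=k}p_s\|\Phi_s\|^2\Big)^{1/2}.
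\]
This decays geometrically, so $\kappa$ is square summable. Hence
\[
Z_\sigma=\sum_{w:\,\sigma w\in L}\zeta(\sigma w)^T\zeta(\sigma w)
\]
converges, and $Z_\sigma N_\sigma=0$. A word $\sigma\tau w$ is in $L$ exactly when $(\sigma,\tau)\in\cE$ and $\tau w\in L$. So \eqref{eq:kappa} yields
\[
P_\sigma=\sum_{w:\,\sigma w\in L}\kappa(w)^T\kappa(w)=\sum_{\tau:(\sigma,\tau)\in\cE}X_\tau^TZ_\tau X_\tau.
\]
Let $\sigma_0w_0$ be a shortest word with $d:=g(\sigma_0w_0)\ne0$, and scale $g$ so that $\|d\|=1$. Then $\kappa(w_0)=0$, and therefore $Z_{\sigma_0}\succeq\diag(0,d^Td)$. Thus \eqref{eq:lmi} holds with $Y_{\sigma_0}=d^Td$ and all other $Y_\sigma$ zero.

\emph{If \eqref{eq:lmi} is feasible, then $\br$ is not exciting.}
Let $R_\sigma$ be the upper right $\ell\times m$ block of $Z_\sigma$. Put $J_\sigma=P_\sigma^\dagger R_\sigma$ and $U_\sigma=[I,\ J_\sigma]$. Taking the Schur complement in $Z_\sigma-\diag(0,Y_\sigma)\succeq0$ gives
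\begin{equation}\label{eq:schur}
Z_\sigma\succeq\diag(0,Y_\sigma)+U_\sigma^TP_\sigma U_\sigma.
\end{equation}
Choose $\sigma_0$ and a row vector $d\ne0$ with $d^Td\preceq Y_{\sigma_0}$. Put $g(\epsilon)=0$, $g(\sigma_0)=d$, and $g(\sigma)=0$ for the other letters. On longer words define $g$ recursively, together with \eqref{eq:kappa}, by
\[
g(\sigma w)=1_L(\sigma w)\,\kappa(w)J_\sigma,\qquad w\in\Sigma^+.
\]
Let $Z_\sigma^k$ be the sum of $\zeta(\sigma w)^T\zeta(\sigma w)$ over all $w$ with $\sigma w\in L$ and $|w|\le k$. Then $Z_\sigma^0\preceq\diag(0,Y_\sigma)$ and
\[
Z_\sigma^{k+1}=Z_\sigma^0+U_\sigma^T\Big(\sum_{\tau:(\sigma,\tau)\in\cE}X_\tau^TZ_\tau^kX_\tau\Big)U_\sigma.
\]
By induction, \eqref{eq:lmi} and \eqref{eq:schur} give $Z_\sigma^k\preceq Z_\sigma$ for all $k$. So $g$ is square summable. Also $N_\sigma^TZ_\sigma^kN_\sigma=0$ for all $k$, which is \eqref{eq:null}.

Finally, $g$ vanishes on words not ending in $\sigma_0$, and with $T_\sigma=U_\sigma X_\sigma$ we have
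\[
g(\sigma s\sigma_0)=1_L(\sigma s\sigma_0)\,d\,\Gamma T_sJ_\sigma,\qquad s\in\Sigma^*.
\]
Thus $g$ is obtained from a map of finite Hankel rank by appending $\sigma_0$ and multiplying by $1_L$. Hence $\rk g<\infty$. By Lemma~\ref{lem:series}, $g$ is a nonzero stable series, and $g[\br]=0$ by \eqref{eq:null}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:ex}}\label{app:ex}
Split $\bn=(\bn_u,\bn_y)$ according to $(\bu,\by)$. The space in the definition of $\be(t)$ is $\cH_t^{\bu,\by}\oplus\operatorname{span}\bn_u(t)$. Hence $\be=\bn_y-D_0\bn_u$ for a constant matrix $D_0$, and
\[
\br(t)-T\bn(t)\in\cH_t^{\bu,\by},\qquad T=\begin{bmatrix}I&0\\-D_0&I\end{bmatrix}.
\]
By Lemma~\ref{lem:cov}, $Q_w^{\br,\bn}=TQ_w^{\bn}$ is invertible for $w\in L_\epsilon$. Moreover, $\bn(t)\perp\cH_t^{\br}$, because $\cH_t^{\br}\subseteq\cH_t^{\bu,\by}$. So $\br$ is exciting by Lemma~\ref{lem:conv}, and \eqref{eq:rec} determines $M$ recursively. For $w=\epsilon$ it gives $M(\epsilon)=[0,I]T^{-1}=[D_0,I]$.

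Suppose that an sGLSS exists. By Theorem~\ref{th:inn} there is one in innovation form, so $Q_\sigma^{\be,\bu}=0$. By \eqref{eq:conv}, the series of any innovation form satisfies \eqref{eq:rec} and hence equals $M$. Lemma~\ref{lem:series} and Theorem~\ref{th:inn} give the conditions on $M$ and the minimal dimension.

Conversely, let the stated conditions hold. Then $M$ is a stable series by Lemma~\ref{lem:series}. By \eqref{eq:rec} and \eqref{eq:conv}, $\by(t)-M[\br](t)$ is orthogonal to $\cH_{t,+}^{\bn}$. It also lies in $\cH_{t,+}^{\bu,\by}=\cH_{t,+}^{\bn}$, so it is zero. A stable filter with series $M$, driven by $(\bu,\be)$, therefore has output $\by$. Conditions 2 and 3 of Definition~\ref{def:sglss} hold because $\be(t)\perp\cH_t^{\bu,\by}\supseteq\cH_t^{\bu,\be}$ and $Q_\sigma^{\be,\bu}=0$. \hfill$\blacksquare$

\end{document}
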